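# Discounted Stochastic Control with Lipschitz Densities in Optimal Time and Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discounted dynamic programming on the state space $[0,1]^n$, with Lipschitz costs and Lipschitz transition densities that are read from an oracle. Under a mixing condition, the multigrid algorithm of Chow and Tsitsiklis finds the optimal cost function to accuracy $\epsilon$ with an optimal number of operations, but it stores a table of size polynomial in $1/\epsilon$. We show that the table is unnecessary. Let $\alpha$ be the discount factor, let $B\ge1$ be a known bound on the oscillation of the optimal cost function, and put $N=B/((1-\alpha)\epsilon)$. We give a deterministic algorithm that sends an $\epsilon$-approximation to a write-only output in $O(N^{2n+m})$ operations on words of $O(\log N)$ bits. Its working memory is $O(\log N)$ *bits* if the control space is finite ($m=0$), and $(\log N)^{O(1)}$ bits if the control space is $[0,1]^m$. No mixing condition is needed. The constants depend on the dimensions, the number of controls and the bound on the data. For Lipschitz constant at least 33, $\alpha\ge1/2$, $B\le1/(1-\alpha)$ and small $\epsilon$, every deterministic algorithm needs $\Omega(N^{2n+m})$ operations and $\Omega(\log N)$ bits. In that range, with finitely many controls, one algorithm is therefore optimal in both resources.

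## 1 Introduction

This paper asks how much memory is needed to solve a continuous state dynamic programming problem when no increase in the order of the running time is allowed.

Consider first a system on $[0,1]$ with finitely many controls, Lipschitz data and a mixing condition. Chow and Tsitsiklis [Chow 88] showed that approximating its optimal cost function within $\epsilon$ takes on the order of $N^2$ operations, where $N=1/((1-\alpha)\epsilon)$. Their algorithm refines a grid until it has about $N$ points, and keeps one number for each point. These numbers appear indispensable, since every state can lead to every other, and so each new value depends on all the old ones. We show that the same order of running time is possible with a constant number of machine words.

The results of [Chow 88] were extended in [Chow 89] and [Chow 91] to states of dimension $n$ and controls of dimension $m$. Under mixing, multigrid is optimal, with $O(N^{2n+m})$ operations. Without mixing, $N$ becomes $1/((1-\alpha)^2\epsilon)$, and multigrid is within a factor $O(1/(1-\alpha))$ of the lower bound. In both cases it stores about $N^n$ numbers. Randomization can reduce the operation count [Rust 97], but our concern is with deterministic guarantees.

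Our main result, Theorem 3.1, reduces the memory to $O(\log N)$ bits for finite control spaces and to $(\log N)^{O(1)}$ bits for continuous ones. The operation count is $O(N^{2n+m})$ with or without mixing, so the extra factor $1/(1-\alpha)$ is not incurred either. Memory is measured in the usual way for space-bounded computation: the data may be read repeatedly, and the output is write-only. We know of no earlier algorithm for this problem that attains the optimal operation count with less than a power of $N$ in memory.

There are precedents for other problems. Segmental refinement [Brand 94], [Adams 16] avoids keeping global fine grids for elliptic equations by exploiting the locality of the operator, which our problem lacks. Invariant measures of suitable systems with Gaussian noise can be computed in polylogarithmic space, at the price of a quasi-polynomial increase in time [Brave 15]. General finite Markov decision problems are P-complete [Papad 87], so polylogarithmic memory is not expected for them.

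The algorithm has three layers. The outer one reduces the problem to a concave maximization in fixed dimension. It uses a splitting of the kernel in the manner of [Numme 78], and a three-point search similar to that of [Agarw 11]. The middle one is a two-grid iteration of the kind used for integral equations [Atkin 73]. The inner one recomputes fine grid values instead of storing them, and most of the new work lies there. With finite controls, it arranges that a recursive call which descends $t$ levels occupies only $O(t)$ bits. With continuous controls, it samples differences between levels, as in multilevel Monte Carlo [Heinr 98], [Beck 25]. Belomestny [Belom 26] combines such sampling with a coarse table to estimate the value at one state by a randomized method. Our samples are constructed deterministically, using Fourier weights as in [Kushi 93] and multiplicative weights as in [Littl 94].

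## 2 Problem Formulation

### 2.1 The Control Problem

The state space is $S=[0,1]^n$. The control space $C$ is either a set of $A$ elements, in which case we put $m=0$, or the cube $[0,1]^m$ with $m\ge1$. Let $d=2n+m$. The cost per stage is $g(x,u)$, the next state has probability density $P(\cdot|x,u)$, and the discount factor is $\alpha\in(0,1)$. Write $H=1/(1-\alpha)$.

For any kernel $Q$, possibly signed, let
$$Qh(x,u)=\int_S Q(y|x,u)h(y)\,dy,\qquad \|Q\|=\sup_{x,u}\int_S|Q(y|x,u)|\,dy .$$
Points and functions carry the supremum norm, and $\mathrm{sp}(J)=\sup J-\inf J$. The optimal cost function $J_*$ is the unique bounded fixed point of the monotone $\alpha$-contraction
$$TJ(x)=\inf_{u\in C}\{g(x,u)+\alpha PJ(x,u)\}.$$
Given $0<\epsilon\le1/2$, we seek a piecewise constant function within $\epsilon$ of $J_*$.

### 2.2 Assumptions

Fix an integer $K\ge1$, and put $\kappa=K+1$.

**Assumption 2.1** *We have $|g|\le K$, and $P(y|x,u)$ is $K$-Lipschitz in $y$. In addition:*

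1. *If $C$ is finite, then $g$ is $K$-Lipschitz in $x$, and $\int_S|P(y|x,u)-P(y|x',u)|\,dy\le K\|x-x'\|$.*
2. *If $C=[0,1]^m$, then $g(x,u)$ and $P(y|x,u)$ are $K$-Lipschitz in $(x,u)$.*

**Assumption 2.2** *The algorithm is given a number $B\ge1$ such that $\mathrm{sp}(J_*)\le B$.*

The second assumption excludes no problem. Let $\rho=\int_S\inf_{x,u}P(y|x,u)\,dy$ be the accessibility rate. The equation $J_*=TJ_*$ gives $\mathrm{sp}(J_*)\le2K+\alpha(1-\rho)\,\mathrm{sp}(J_*)$. Thus $B=2KH$ is always valid, and $B=2K/\rho$ is valid under the mixing condition $\rho>0$ of [Chow 88]. From now on,
$$N=\frac{B}{(1-\alpha)\epsilon}.$$
Constants, including those in $O(\cdot)$, depend only on $n,m,A,K$.

### 2.3 Model of Computation

A real register can hold arbitrarily many bits, so we use a random access machine with words of $O(\log N)$ bits. One operation is a memory access, a comparison, an addition, a subtraction, a multiplication, an integer division or a query. The inputs $\alpha,\epsilon,B$ are dyadic rationals with $O(\log N)$ digits.

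A query specifies a dyadic point and a precision $j$. The oracle returns a multiple of $2^{-j}$ within $2^{-j}$ of the value of $g$ or $P$ at that point. Equal queries receive equal answers.

The output is a write-only list of cells with their values. *Memory* means all the bits the machine can read, including those that hold its inputs and the current query and answer.

### 2.4 Discretization Error Bounds

Partition $S$, and also $C$ when $m\ge1$, into dyadic cubes of side $2^{-j}$. These are the *cells of level $j$*. When $C$ is finite, each control is a cell of every level. A *step function of level $j$* is constant on products of such cells. The operator $\Pi_j$ averages a function on $S$ over each cell of level $j$.

Let $g_j$ and $P_j$ be the step functions of level $j$ obtained by querying the centers of the cells with precision $j$.

**Lemma 2.3** *For all $j\ge0$,*
$$\|g-g_j\|\le\kappa2^{-j},\qquad \|P-P_j\|\le\kappa2^{-j},\qquad \sup|P-P_j|\le4\kappa2^{-j/(n+1)}.$$
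*If $m\ge1$, then also $\sup|P-P_j|\le\kappa2^{-j}$.*

*Proof.* Move $(x,u)$ to the center of its cell, then move $y$, and then add the oracle error. This proves everything except the third bound for finite $C$.

For that bound, let $\hat x$ be the center of the cell of $x$. The function $f=P(\cdot|x,u)-P(\cdot|\hat x,u)$ is $2K$-Lipschitz, and $\int|f|\le K2^{-j}$. Averaging over a cube of side $t=2^{-j/(n+1)}$ containing $y$ gives $|f(y)|\le2Kt+K2^{-j}t^{-n}=3Kt$. The other two errors total at most $\kappa t$. ∎

In each fixed point equation below, the expression being minimized is continuous on the cells of some fixed level, so no measurability question arises.

## 3 Multigrid Without Stored Grids

**Theorem 3.1** *Under Assumptions 2.1 and 2.2, a deterministic algorithm lists a step function within $\epsilon$ of $J_*$ in $O(N^d)$ operations. Its memory is $O(\log N)$ bits if $C$ is finite, and $(\log N)^{O(1)}$ bits if $C=[0,1]^m$.*

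We call memory *small* if it obeys the applicable bound in the theorem. Divide $g$ and $\epsilon$ by the power of two in $[B,2B)$. Assumption 2.1 still holds, and now $\mathrm{sp}(J_*)\le1$ and $H/\epsilon=\Theta(N)$.

### 3.1 Reduction to a Fixed Number of Unknowns

Choose a constant $j_0$ with $4\kappa2^{-j_0/(n+1)}\le1/32$, and define
$$P^0=\max\{P_{j_0}-\tfrac1{32},0\},\qquad R=P-P^0 .$$
By Lemma 2.3, $0\le R\le1/16$. Write $\Pi=\Pi_{j_0}$ and $M=2^{nj_0}$. Since $P^0$ is a step function of level $j_0$, we have $P^0h=P^0\Pi h$.

Let $z=(\eta,c)$, where $\eta$ is a number and $c$ is a step function of level $j_0$ on $S$. Let $h_z$ be the unique bounded solution of
$$h_z=\inf_u\{g-\eta+\alpha P^0c+\alpha Rh_z\}.\tag{1}$$
This equation has contraction factor at most $1/16$, whatever the value of $\alpha$. Put
$$v(z)=\max\{0,\ \max(c-\Pi h_z)\},\qquad \phi(z)=\eta-v(z)+(1-\alpha)\int_Sc .$$
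Let $\mathcal D$ be the box $|\eta|\le K$, $\|c\|\le1$. Its dimension $M+1$ is a constant.

**Lemma 3.2**

1. *For every $z$, $\ \|h_z+H\eta-J_*\|\le\|c+H\eta-\Pi J_*\|$.*
2. *For every $z$, $\ c+H(\eta-v(z))\le\Pi J_*$. Equality holds for some $z\in\mathcal D$.*
3. *On $\mathcal D$, the function $\phi$ is concave, continuous and bounded by a constant.*

*Proof.* Since $P^01+R1=1$, the function $J=h_z+H\eta$ solves
$$J=\inf_u\{g+\alpha P^0(c+H\eta)+\alpha RJ\}.$$
The function $J_*$ solves the same equation with $\Pi J_*$ in place of $c+H\eta$. Hence
$$\|J-J_*\|\le\alpha\max\{\|c+H\eta-\Pi J_*\|,\ \|J-J_*\|\},$$
which proves part 1.

Next, $P^0h_z\ge P^0c-v(z)$, so $Th_z\ge h_z+\eta-\alpha v(z)$. It follows that $J'=h_z+H(\eta-\alpha v(z))$ satisfies $TJ'\ge J'$, and so $J'\le J_*$. Apply $\Pi$, and use $\Pi h_z\ge c-v(z)$ and $1+\alpha H=H$. This gives the inequality in part 2.

For equality, take $\eta=(1-\alpha)\int J_*$ and $c=\Pi J_*-\int J_*$. This point is in $\mathcal D$. Part 1 gives $h_z=J_*-\int J_*$, so $v(z)=0$.

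Finally, because $R\ge0$, every iterate of (1) started from zero is concave in $z$ at each state. The same holds for the limit $h_z$, so $v$ is convex. By contraction, $h_z$ is Lipschitz in $z$, and $\|h_z\|\le3\kappa$ on $\mathcal D$. ∎

### 3.2 Finding the Unknowns

A direct search would evaluate $\phi$ many times at full accuracy. The following lemma shows that the whole search costs no more, in order of magnitude, than one such evaluation. All accuracy levels $l,L$ below are $O(\log N)$.

**Lemma 3.3** *Let $\phi$ be concave, continuous and bounded by a constant on a fixed box with integer vertices. Suppose that, at dyadic points with $O(\log N)$ digits, it can be evaluated within $2^{-l}$ in $O(2^{dl})$ operations. Then a dyadic point $z$ with $O(L)$ digits and $\phi(z)\ge\max\phi-2^{-L}$ can be found in $O(2^{dL})$ operations. The search uses $O(1)$ words beyond those needed for one evaluation.*

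*Proof.* Begin with one dimension, and let $\psi=\max\phi-\phi$. We maintain an interval containing a maximizer $x_*$. Let $x_1<x_2<x_3$ divide it into quarters, and put
$$\omega=\phi(x_2)-\min\{\phi(x_1),\phi(x_3)\}.$$
Concavity gives $\omega\ge0$ and $\psi(x_2)\le2\omega$. Hence $\psi(x_1),\psi(x_3)\le3\omega$.

In one round, evaluate the three points within $2^{-l}$, for $l=0,1,\dots,L+4$ in turn. Suppose that the estimate at $x_2$ exceeds the estimate at an outer point $x_i$ by more than $3\cdot2^{-l}$. Then $\phi(x_2)>\phi(x_i)+2^{-l}$. Discard the outer quarter beyond $x_i$, which cannot contain $x_*$, and start a new round. If this never happens, then $\omega\le5\cdot2^{-L-4}$, and we return $x_2$.

Consider a round that ends at level $l$ with the new endpoint $x_i$. We have $\psi(x_i)>2^{-L-4}$. If $l\ge1$, the test failed at level $l-1$, so $\psi(x_i)\le3\omega\le30\cdot2^{-l}$. The round therefore costs $O(\psi(x_i)^{-d})$. This also holds for $l=0$, because $\psi$ is bounded.

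When an endpoint moves, its distance from $x_*$ is multiplied by at most $3/4$. By convexity, so is its value of $\psi$. Thus there are $O(L)$ rounds, each adding two digits to the endpoints. The costs for each endpoint form a geometric sum bounded by $O(2^{dL})$, and the final round also costs $O(2^{dL})$.

In higher dimension, use induction. The maximum of $\phi$ over all coordinates but the first is a continuous concave function of the first. By the induction hypothesis it can be evaluated within $2^{-l}$ in $O(2^{dl})$ operations. Choose the first coordinate by the search above, with tolerance $2^{-L-1}$. Then fix it and choose the others with the same tolerance. ∎

The evaluations are supplied by the next lemma, whose proof occupies Sections 3.3–3.5.

**Lemma 3.4** *Let $z$ be dyadic with $O(\log N)$ digits, with $|\eta|\le5\kappa$ and $\|c\|\le1$. A step function within $2^{-L}$ of $h_z$ can be listed in $O(2^{dL})$ operations and small memory.*

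*Proof of Theorem 3.1.* As the list in Lemma 3.4 is produced, accumulate its $M$ coarse averages. This evaluates $v$ and $\phi$ at the cost required by Lemma 3.3.

Choose a power of two $\delta=\Theta(1/N)$ with $(M+3)H\delta\le\epsilon$, and find $z\in\mathcal D$ with $\phi(z)\ge\max_{\mathcal D}\phi-\delta$. By part 2 of Lemma 3.2, the step function
$$\Pi J_*-c-H(\eta-v(z))$$
is nonnegative and has integral $H(\max_{\mathcal D}\phi-\phi(z))\le H\delta$. It is therefore at most $MH\delta$ everywhere.

Compute $\eta'$ within $\delta$ of $\eta-v(z)$, and note that $|\eta'|\le5\kappa$. By part 1 of Lemma 3.2, the function $h_{(\eta',c)}+H\eta'$ is within $(M+1)H\delta$ of $J_*$. List it with a further error of at most $2\delta$, using Lemma 3.4 once more. ∎

### 3.3 The Coarse Grid Iteration

For a level $r\ge j_0$, put $Q=P-P_r$. Let $Q_j=P_j-P_r$ for $j\ge r$, and $Q_j=0$ for $j<r$. Lemma 2.3 gives
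$$\|Q\|\le\kappa2^{-r}\le\tfrac1{16},\qquad\|Q_j\|\le\tfrac18,\qquad\|Q-Q_j\|\le\kappa2^{-\max(j,r)}.\tag{2}$$

Fix a constant integer $c_0\ge1$. Call a function $\gamma(x,u)$ *admissible* if $\|\gamma\|\le c_0$ and, for each $l\ge1$, there is a step function $\gamma_l$ of level $l$ such that

- $\|\gamma-\gamma_l\|\le c_02^{-l}$, and
- each value of $\gamma_l$ is dyadic with $O(\log N)$ digits and is computable in $O(1)$ operations.

The *residual equation* is
$$h=\inf_u\{\gamma+\alpha Qh\}.\tag{3}$$
Its solution satisfies $\|h\|\le2c_0$. Put $E=2(c_0+2\kappa c_0+2)$.

**Proposition 3.5** *For each $L\ge2$ there is a level $r\ge j_0$ with the following property. For every admissible $\gamma$ and every $1\le k\le L$, a step function $h_k$ of level $k$ with*
$$\|h-h_k\|\le E2^{-k}\tag{4}$$
*can be listed in $O(2^{dk})$ operations and small memory. The level $r$ is constant if $C$ is finite, and is $O(\log L)$ otherwise.*

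*Proof of Lemma 3.4, given the proposition.* Equation (1) gives $\|h_z\|\le7\kappa$. For a step function $b$ of level $r$ with $\|b\|\le7\kappa$, let $h^b$ solve (3) with
$$\gamma=g-\eta+\alpha a,\qquad a=P^0c+(P_r-P^0)b .$$
Since $R=(P_r-P^0)+Q$, the choice $b_*=\Pi_rh_z$ gives $h^{b_*}=h_z$. Also $\|P_r-P^0\|\le1/8$, so
$$\|h^b-h_z\|\le\tfrac14\|b-b_*\| .$$

We store $b$ and $a$ as tables. Computing $a$ takes $O(2^{dr})=L^{O(1)}$ operations, and both tables fit in small memory.

To check admissibility, define $\gamma_l$ by replacing $g$ with $g_l$ and evaluating $a$ at the center of the cell of level $l$. For $l\ge r$, this does not change $a$. For $j_0\le l<r$, it changes only the term $P_rb$, by at most $3\kappa2^{-l}\|b\|$. For $l<j_0$, the change is bounded by a constant. Hence $\gamma$ is admissible with a constant $c_0$ independent of $r$ and $b$.

Start with $b_0=0$. For $k=1,\dots,L$, use the proposition to list a function $f_k$ within $E2^{-k}$ of $h^{b_{k-1}}$. Accumulate $\Pi_rf_k$ from the list, round it to multiples of $2^{-k}$, and clip it to $[-7\kappa,7\kappa]$. Call the result $b_k$. Then
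$$\|f_k-h_z\|\le E2^{-k}+\tfrac14\|b_{k-1}-b_*\|,\qquad\|b_k-b_*\|\le\|f_k-h_z\|+2^{-k}.$$
By induction both errors are $O(2^{-k})$. The total work is $\sum_{k\le L}(O(2^{dk})+L^{O(1)})=O(2^{dL})$. Increase $L$ by a constant and output the last list. ∎

It remains to prove Proposition 3.5. In both cases we put $h_l=0$ for $l\le0$, so that (4) holds at those levels.

### 3.4 Finitely Many Controls

Here $d=2n$. The guiding observation is that the effect of a small correction to $h$ can be computed from a coarse version of the kernel. Expensive corrections are then shared by many states, and each occupies only a short range of binary digits.

**The approximations.** Choose an integer $t_1\ge\max\{8,j_0\}$, and define
$$t_{i+1}=\lfloor5t_i/4\rfloor,\qquad j_i=\lceil3t_i/2\rceil\quad(i\ge1),\qquad r=j_1 .$$
The $t_i$ grow geometrically. We take the constant $t_1$ so large that
$$(\kappa+2^nA)\sum_{i\ge1}2^{-t_i/4}\le\tfrac18.\tag{5}$$
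Let $p_i=j_i+\lceil\log_2 8E\rceil$.

Given $l\ge1$, let $I\ge1$ be the least index with $j_I\ge l$. Put $\ell_i=\min\{j_i,l\}$ for $1\le i\le I$, and
$$f_i=h_{l-t_i}-h_{l-t_{i+1}}\quad(i<I),\qquad f_I=h_{l-t_I}.$$
We define
$$h_l=\min_u\Big\{\gamma_l+\alpha2^{-l}\sum_{i=1}^Ie_i\Big\},\tag{6}$$
where $e_i(x,u)$ is a step function of level $\ell_i$, computed as described below, that satisfies
$$\|e_i-2^lQ_{\ell_i}f_i\|\le2\cdot2^{-p_i}.\tag{7}$$

**The error.** Assume (4) at all levels below $l$, and assume (7). Since $\sum_if_i=h_{l-t_1}$,
$$Qh-\sum_{i\le I}Q_{\ell_i}f_i=Q(h-h_{l-t_1})+\sum_{i<I}(Q-Q_{j_i})f_i+(Q-Q_l)(f_I-h)+(Q-Q_l)h .$$
For $i<I$ we have $\|f_i\|\le2E2^{t_{i+1}-l}$. By (2), after multiplication by $2^l$, the four terms on the right have norms at most
$$\kappa E2^{t_1-j_1},\qquad2\kappa E\sum_{i<I}2^{t_{i+1}-j_i},\qquad\kappa E2^{t_I-\max(l,r)},\qquad2\kappa c_0 .$$
Now $t_{i+1}-j_i\le-t_i/4$. Also $t_I-\max(l,r)\le-t_1/4$: use $r=j_1$ if $I=1$, and $l>j_{I-1}$ otherwise. By (5), the first three bounds total at most $E/2$.

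The errors (7) sum to at most 1. Comparing (3) with (6) therefore gives
$$2^l\|h-h_l\|\le c_0+1+2\kappa c_0+E/2\le E,$$
which is (4) at level $l$.

The same bounds on $f_i$, together with $\|f_I\|\le2E$ and $l\le j_I$, give
$$\|2^lQ_{\ell_i}f_i\|\le E2^{j_i}\le2^{p_i}/8\qquad(i\le I).\tag{8}$$

**The procedure.** A *call* has a level $l$, a delay $t$, a window length $p$, and a weight $w(y)=Q_j(y|x,u)$. The weight is specified by $j$, a cell of level $j$, and a control. The call returns the residue modulo $2^p$ of a multiple of $2^{-p}$ that lies within $2^{-p}$ of
$$2^{l+t}\int_Sw\,h_l .$$
Thus both the leading and the trailing digits of the integral are discarded. If $l\le0$, the answer is zero and no call is made.

Otherwise the call sets an accumulator to zero and visits every cell of level $\ell_1$. A *visit* to a cell $X$ of level $\ell_i$ consists of the following steps.

1. Round the accumulator to the nearest multiple of $2^{-p-(n+1)\ell_i}$, and reduce it modulo $2^p$.
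2. For each $u$, let $w'=Q_{\ell_i}(\cdot|X,u)$. Make the call $(l-t_i,\,t_i,\,p_i,\,w')$. If $i<I$, subtract the result of the call $(l-t_{i+1},\,t_{i+1},\,p_i,\,w')$. Let $e_i(X,u)$ be the representative of the answer in $[-2^{p_i-1},2^{p_i-1})$.
3. If $i<I$, visit each subcell of $X$ of level $\ell_{i+1}$. If $i=I$, evaluate $h_l(X)$ from (6) and add $2^{l+t}h_l(X)\int_Xw$ to the accumulator. The integral is computed as a finite sum of oracle values.
4. Erase $e_i(X,\cdot)$.

At the end, the accumulator is rounded to the nearest multiple of $2^{-p}$ and reduced modulo $2^p$. The outermost call, at level $k$, has no weight or accumulator and simply lists the values $h_k(X)$.

We verify the procedure by induction on $l$, together with (4). By (8), the reduction modulo $2^{p_i}$ loses nothing in step 2, so (7) holds. The $e_i$ do not depend on $t,p,w$, so every call at level $l$ uses the same function $h_l$. Rounding commutes with reduction modulo $2^p$. There are $2^{n\ell_i}$ visits at level $\ell_i$, so the total rounding error is at most
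$$\tfrac12\sum_i2^{n\ell_i}2^{-p-(n+1)\ell_i}+\tfrac122^{-p}\le2^{-p}.$$
Hence the call returns what was specified.

**Memory.** A call is suspended only in step 2. Suppose that it has delay $t$, is visiting a cell of level $\ell_i$, and is waiting for a call of delay $t'\ge t_i$. It must retain:

- its parameters $t,p,w$, which take $O(t)$ bits, because $p$ and the level of $w$ are $O(t)$;
- its accumulator, which takes $2p+(n+1)\ell_i$ bits after step 1;
- the index $i$, the current control and the cell $X$, which take $O(t_i)$ bits and determine its place in the traversal;
- the values $e_1,\dots,e_i$ along the current path and one intermediate result, which take $O(p_1+\dots+p_i)=O(t_i)$ bits.

The total is $O(t+t')$ bits. The level itself is kept in one global register, from which each delay is subtracted on entry and to which it is added on return.

The delays of all pending calls sum to less than $k$. The whole stack therefore has $O(k)$ bits, and we store it as a self-delimiting string in $O(1)$ words. The active call needs $O(1)$ further words for exact dyadic arithmetic. The memory is $O(\log N)$ bits.

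**Operations.** Let $V(l)$ count the visits and subcalls generated by a call of level $l$, at all depths of recursion. Let $W(l)$ count the terms of the sums $\int_Xw$ in all those subcalls. Both are zero for $l\le0$. An immediate subcall has at most $2^{nl}$ such terms of its own, since its level and that of its weight are at most $l$. Also $\sum_i2^{n\ell_i}\le2\cdot2^{nl}$. Hence
$$V(l)\le6A2^{nl}+A\sum_{i\le I}2^{nj_i}\big(V(l-t_i)+V(l-t_{i+1})\big),$$
$$W(l)\le4A2^{2nl}+A\sum_{i\le I}2^{nj_i}\big(W(l-t_i)+W(l-t_{i+1})\big).$$
For every $\lambda\ge7/4$, condition (5) gives
$$2A\sum_i2^{n(j_i-\lambda t_i)}\le2^{n+1}A\sum_i2^{-t_i/4}\le\tfrac14 .$$
Induction now yields $V(l)=O(2^{7nl/4})$ and $W(l)=O(2^{2nl})$.

Each term of a sum costs $O(1)$ operations. The other work for one visit or call, including packing and unpacking the stack, costs $O(k^{O(1)})$. The total is
$$O\big(2^{2nk}+k^{O(1)}2^{7nk/4}\big)=O(2^{2nk}).$$
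This proves Proposition 3.5 for finite $C$. ∎

### 3.5 A Continuum of Controls

The preceding procedure keeps one value for each control, which is no longer affordable. Instead we evaluate $h_l$ at one state at a time, and replace most integrals by averages over small samples. The samples must have short descriptions, and we must find them deterministically.

**Lemma 3.6** *Let $F:Z\times\{0,1\}^p\to[-1,1]$ take dyadic values with $O(L)$ digits, and let $\bar F(\zeta)$ be the mean of $F(\zeta,\cdot)$. Let $0<\theta\le1$, and suppose that $p$, $\log|Z|$ and $\log(1/\theta)$ are $O(L)$. Using $L^{O(1)}|Z|2^p$ operations and evaluations of $F$, and $L^{O(1)}$ words, one can construct a record of $L^{O(1)}$ bits with the following property. For every $\zeta\in Z$, an estimate within $\theta$ of $\bar F(\zeta)$ can be computed from the record, using $L^{O(1)}\theta^{-2}$ operations and evaluations of $F$, and $L^{O(1)}$ words.*

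*Proof.* First fix positive weights $w_\zeta$, and write $\|f\|_w^2=\sum w_\zeta f(\zeta)^2/\sum w_\zeta$. Let
$$\hat F(\zeta,\xi)=2^{-p}\sum_yF(\zeta,y)(-1)^{\xi\cdot y}.$$
For $\xi\ne0$, the mean of $F(\zeta,\cdot)$ over the half cube $\{y:\xi\cdot y\equiv0\bmod2\}$ is $\bar F(\zeta)+\hat F(\zeta,\xi)$. Parseval's identity gives $\sum_\xi\|\hat F(\cdot,\xi)\|_w^2\le1$. It also shows that, for a prefix $\pi\in\{0,1\}^i$,
$$\sum_{\xi\text{ extending }\pi}\hat F(\zeta,\xi)^2=2^{i-p}\sum_{y''\in\{0,1\}^{p-i}}\Big(2^{-i}\sum_{y'\in\{0,1\}^i}F(\zeta,y',y'')(-1)^{\pi\cdot y'}\Big)^2 .$$
The right side can be computed with $2^p$ evaluations and two accumulators.

Start with the prefix $1$, and repeatedly append the digit for which the weighted sum of these quantities over $\zeta$ is smaller. The resulting $\xi$ satisfies $\|\hat F(\cdot,\xi)\|_w^2\le2^{1-p}$. On its half cube, $y_1$ is a parity of the other coordinates, so that half cube is a copy of $\{0,1\}^{p-1}$.

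Repeat the halving until the dimension is the least $p'$ with $2^{p'}\ge256\theta^{-2}$. If $p\le p'$, no halving is needed. We obtain a sample of at most $512\theta^{-2}$ points, described by at most $p^2$ bits. Its error has weighted norm at most
$$\sum_{i>p'}2^{(1-i)/2}\le4\cdot2^{-p'/2}\le\theta/4 .$$
Say that the sample *fails* at $\zeta$ if its error there exceeds $\theta$. The failures carry at most $1/16$ of the total weight.

Now construct $\nu=2\lceil\log_2|Z|\rceil+1$ samples in succession. For each, let $w_\zeta$ be 4 raised to the number of earlier failures at $\zeta$. Each sample multiplies the total weight by at most $19/16$. If at least half of the samples failed at some $\zeta$, we would have $2^\nu\le|Z|(19/16)^\nu$, which is false. So the median of the $\nu$ sample means is within $\theta$ of $\bar F(\zeta)$ for every $\zeta$.

The record consists of the $\nu$ descriptions. The weights are not stored. Each is recomputed when needed, with $O(\nu2^p)$ evaluations. All sums have $O(L)$ digits, and the stated bounds follow. ∎

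**The approximations.** Let
$$s=n+m\ge2,\qquad \sigma=\lceil\log_26\kappa L\rceil,\qquad r=\lceil c_1\log_2L\rceil .$$
The constant $c_1$ will be large; in particular, $r\ge\max\{\sigma,j_0\}$. The exponents in the expressions $L^{O(1)}$ in the operation counts below do not depend on $c_1$.

Write $D_j=P_j-P_{j-1}$ and $\Delta_i=h_i-h_{i-1}$. For $1\le l\le L$, put $q=\lfloor l/(2d)\rfloor$ and
$$\Lambda_l=\{(j,i):\ r<j\le l,\ \ q<i\le l+\sigma-j\}.$$
There are at most $L^2$ pairs, and each has $i<l$. Define $h_l$ by rounding
$$\min_u\Big\{\gamma_l+\alpha Q_lh_q+\alpha\sum_{(j,i)\in\Lambda_l}e_{lji}\Big\}\tag{9}$$
to a multiple of $2^{-l}$. Here $e_{lji}(x,u)$ is a step function of level $j$ within $2^{-l}L^{-2}$ of $D_j\Delta_i(x,u)$.

We obtain $e_{lji}$ from Lemma 3.6. Let $Z$ be the set of cells of level $j$ in $S\times C$, and identify $\{0,1\}^p$ with the cells of level $\max(j,i)$ in $S$. If (4) holds below level $l$, then Lemma 2.3 gives
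$$|D_j(y|x,u)\Delta_i(y)|\le3\kappa2^{-j}\cdot3E2^{-i}.$$
Let $E_1$ be the least power of two that is at least $9\kappa E$. Take $F$ to be this product divided by $E_12^{-j-i}$, and take $\theta=2^{j+i-l}/(E_1L^2)\le1$. One value of $e_{lji}$ then needs $L^{O(1)}4^{l-j-i}$ evaluations of $h_i$ and $h_{i-1}$. The records are constructed in increasing order of $l$, and all are kept.

**The error.** Put $i(j)=\max\{q,l+\sigma-j\}$. Since $Q_l=\sum_{r<j\le l}D_j$,
$$Qh-Q_lh_q-\sum_{(j,i)\in\Lambda_l}D_j\Delta_i=(Q-Q_l)h+\sum_{r<j\le l}D_j(h-h_{i(j)}).$$
The right side has norm at most
$$2\kappa c_02^{-l}+3\kappa EL2^{-l-\sigma}\le(2\kappa c_0+E/2)2^{-l}.$$
Replacing $\gamma$ by $\gamma_l$, sampling and rounding add at most $(c_0+2)2^{-l}$. This proves (4) by induction.

**Evaluation at one state.** Let $\tau(l)$ be the cost of computing $h_l(x)$ once the records exist. Traverse the dyadic tree of control cells depth first. At a cell of level $j$, compute the terms $e_{lji}$ for all $i$, and keep the partial sums along the current path. At each cell of level $l$, compute $Q_lh_q$ by evaluating $h_q$ once on each of its $2^{nq}$ cells and summing $Q_l$ over that cell. Keep the running minimum of (9). This gives
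$$\tau(l)\le O(2^{sl})+O\big(2^{ml+nq}\tau(q)\big)+L^{O(1)}\sum_{(j,i)\in\Lambda_l}2^{mj}4^{l-j-i}\big(1+\tau(i)+\tau(i-1)\big).$$
For $l\le r$, only the first term is present.

Suppose that $l>r$ and that $\tau(l')\le\tau_02^{sl'}$ for $0\le l'<l$, where $\tau_0\ge1$. Since $ml+dq\le sl-l/2$, the second term is $O(\tau_02^{sl-r/2})$. For the third, use $s\ge2$ and $l-j-i\ge-\sigma$ to get
$$mj+2(l-j-i)+si=sl-nj-(s-2)(l-j-i)\le sl-r+s\sigma .$$
So the third term is at most $L^{O(1)}2^{-r}\tau_02^{sl}$. For large $c_1$, these two terms total at most $\tau_02^{sl}/2$. Hence $\tau(l)=O(2^{sl})$, and listing all the values of $h_k$ costs $O(2^{(n+s)k})=O(2^{dk})$.

**Construction of the records.** By Lemma 3.6, the record for $(l,j,i)$ costs at most
$$L^{O(1)}\,2^{sj}\,2^{n\max(j,i)}\,2^{si}$$
operations. Both $j$ and $i$ exceed $r/(2d)$, and $j+i\le l+\sigma$. Therefore $\max(j,i)\le l+\sigma-r/(2d)$, and the cost is at most $L^{O(1)}2^{dl-r/(2d)}$. For large $c_1$, all the records of level $l$ together cost $O(2^{dl})$. The sum over $l\le k$ is $O(2^{dk})$.

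There are at most $L^3$ records. The recursion has depth at most $L$, and each pending evaluation holds $L^{O(1)}$ words. The memory is thus $(\log N)^{O(1)}$ bits. This completes the proofs of Proposition 3.5 and Theorem 3.1. ∎

## 4 Lower Bound Results

The query bounds for the mixing and the unrestricted cases are due to Chow and Tsitsiklis [Chow 88], [Chow 89]. We adapt their adversary argument to cover the intermediate values of $B$, and then deduce a bound on memory.

**Theorem 4.1** *Let $K\ge33$, $\alpha\ge1/2$ and $1\le B\le H$, and let $\epsilon$ be less than a suitable constant. Any deterministic algorithm that is $\epsilon$-accurate on all instances satisfying Assumptions 2.1 and 2.2 makes $\Omega(N^d)$ queries on some instance. On that instance it uses at least $d\log_2N-O(1)$ bits of memory.*

The second statement follows from the first. On a fixed instance, the contents of the memory and the position in the program determine the rest of the computation. A halting computation cannot repeat such a configuration, so it must have $\Omega(N^d)$ of them.

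### 4.1 The Hard Instances

Let $x_1$ and $y_1$ denote first coordinates. Define
$$\chi(x)=\min\{1,\max\{0,2x_1-\tfrac12\}\},\qquad \pi(x)=\tfrac1{2B}+\big(1-\tfrac1B\big)\chi(x),$$
and the densities
$$p_0(y)=8\max\{0,1-4y_1\},\qquad p_1(y)=8\max\{0,4y_1-3\}.$$
Take $g=\chi/2$ and $P=(1-\pi(x))p_0(y)+\pi(x)p_1(y)$, both independent of the control. Then $P\chi=\pi$. Hence $J_*$ equals $\Gamma\chi$ plus a constant, where
$$\Gamma=\frac1{2(1-\alpha+\alpha/B)}\in[B/4,B/2].$$

Let $S_1=\{y:y_1\ge7/8\}$. We have $P^t\chi-\frac12=(1-1/B)^t(\chi-\frac12)$. So, from any initial state in $S_1$, the density of the state at every time $t\ge1$ is at least $p_1/2\ge2$ on $S_1$.

Put $c_2=1/(256(2n+1))$, and let $\lambda=2^{-j}$ be the smallest power of two with $c_2BH\lambda/16>2\epsilon$. Then $\lambda=\Theta(1/N)$. For small $\epsilon$ we also have $H\lambda\le1/4$, and thus $j\ge3$.

Suppose that the algorithm makes at most $2^{jd}/128$ queries on this instance. Consider the triples $(X,U,Y)$ of cells of level $j$ with $X,Y\subset S_1$ and $U\subset C$. There are at least $2^{jd}/64$ of them. Let $Y'$ be the translate of $Y$ by $-7/8$ in the first coordinate. Call a triple *free* if no query of $P$ lies in $X\times U\times Y$ or in $X\times U\times Y'$. At least half of the triples are free.

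For each $X$, choose the cell $U(X)$ that belongs to the most free triples with that $X$. On each free cube $X\times U(X)\times Y$, subtract from $P$ the distance to the boundary of the cube, and add the translated function on $X\times U(X)\times Y'$. When $C$ is finite, the distance is taken in $X\times Y$.

The resulting kernel $P'$ is a probability density satisfying Assumption 2.1, and it agrees with $P$ at every query. Let $\mu$ be a policy that chooses the center of $U(X)$ on each $X\subset S_1$, and let $e(x)$ be the mass moved at state $x$ under $\mu$. At least $2^{2jn}/128$ pairs $(X,Y)$ were modified, and on each the mean height is $\lambda/(2(2n+1))$. Therefore
$$\int_{S_1}e\ge c_2\lambda .$$

Under any control, the mass moved is at most $\lambda$. By contraction, both the new optimal cost $J'_*$ and the new cost $J'_\mu$ of the policy are within $\Gamma H\lambda\le\Gamma/4$ of $J_*$. In particular, $\mathrm{sp}(J'_*)\le3\Gamma/2\le B$, so the new instance satisfies Assumption 2.2. It also follows that $(P-P'_\mu)J'_\mu\ge\Gamma e/2$. On $S_1$ we obtain
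$$J_*-J'_*\ \ge\ J_*-J'_\mu=\sum_{t\ge0}\alpha^{t+1}P^t(P-P'_\mu)J'_\mu\ \ge\ \alpha^2H\Gamma c_2\lambda\ \ge\ c_2BH\lambda/16>2\epsilon .$$
The algorithm gives the same output on both instances, so it errs on one of them. This proves Theorem 4.1. ∎

For $B=1$, both instances have accessibility rate at least $1/2$, so the theorem also applies within the mixing class.

## 5 Extensions and Summary

The table compares orders of magnitude for $\alpha\ge1/2$. With a fixed positive accessibility rate, $N$ is of order $1/((1-\alpha)\epsilon)$. Without accessibility, it is of order $1/((1-\alpha)^2\epsilon)$. The last row holds under the conditions of Theorem 4.1.

| | Operations, with accessibility | Operations, no accessibility | Memory |
|---|---|---|---|
| Multigrid [Chow 88], [Chow 91] | $N^d$ | $N^d/(1-\alpha)$ | $N^n$ numbers |
| Theorem 3.1, $C$ finite | $N^d$ | $N^d$ | $\log N$ bits |
| Theorem 3.1, $C=[0,1]^m$ | $N^d$ | $N^d$ | $(\log N)^{O(1)}$ bits |
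| Lower bound | $N^d$ | $N^d$ | $\log N$ bits |

For finite control spaces there is thus no tradeoff between time and memory in order of magnitude. Three questions remain.

1. For continuous controls, we do not know whether $O(\log N)$ bits suffice at the optimal running time. The records of Lemma 3.6 already take more.
2. Our constants are very large, because the search in Lemma 3.3 is nested $M+1$ times. We make no claim of practical efficiency, and a better dependence on $K$ and $n$ would be of interest.
3. The algorithm reads the same data more than once. We have not determined the memory needed when each value may be read only once.
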